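# The Cost of Multiway Splits in Active Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Active algorithms recover a hierarchical clustering of $n$ objects from nearly linearly many pairwise similarities, provided that its splits are binary or balanced. We determine what happens when they are neither. Suppose that every split has at most $k$ parts, and that every object is more similar to the members of its clusters than to outsiders. We show that the number of exact similarities needed to recover all clusters of size at least $m$ is, up to polylogarithmic factors,

$$n\left(1+\min\left\{\sqrt{2^k/m},\ n/m\right\}\right).$$

The cost is thus exponential in the branching factor, with base $\sqrt2$. Once $k\ge 2\log_2 n$, full recovery requires a constant fraction of the similarity matrix. If sibling clusters differ in size by a factor of at most $\eta$, full recovery costs $\tilde\Theta(n\min\{k\eta,2^{k/2},n\})$. For hierarchical block matrices the exponential cost disappears, and $O(k^3n\log^2 n)$ similarities suffice with no balance assumption.

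## 1. Introduction

In network tomography and sequence analysis, every similarity costs a measurement or a long computation. This has motivated *active* clustering algorithms, which choose the pairs to examine as they go. Krishnamurthy, Balakrishnan, Xu and Singh (2012) give a general framework of this kind for hierarchies with $k$-way splits. Their separation condition, K1, asks that each object be more similar to its own cluster than to any other. They also assume that the splits are balanced, and they ask whether this can be avoided.

For binary splits and exact similarities, balance is irrelevant: $O(n\log n)$ measurements recover any hierarchy (Eriksson et al., 2011). A $k$-way split looks like $k-1$ binary splits, so one might expect it to cost about $k$ times as much. In this paper we ask what it really costs under K1.

The answer is about $2^{k/2}$ measurements per object, and a small example shows why. Take similarities that follow a perfect binary tree with $n$ leaves. Pick one object from each half and make these two the most similar pair, changing nothing else. The pair is now a cluster. The subtrees that hang off its two paths to the root are still clusters. The dataset has therefore acquired a split into $2\log_2 n-1$ parts that satisfies K1, and the only evidence for it is one matrix entry.

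We show that this is essentially the only obstruction, by giving an algorithm whose cost matches it for all $k$ and at every resolution $m$. The algorithm grows a binary tree on a random sample. Objects from a cluster that the sample has missed may attach to this tree in different places, but these places are within distance $k$ of one another. A node can have about $2^k$ nodes within that distance, yet the average node has only $O(2^{k/2})$. A further factor of $\sqrt m$ is saved by letting a few objects search on behalf of the rest.

The same framework gives the optimal dependence on the balance factor. It also shows that K1 and the hierarchical block matrix model, which Krishnamurthy et al. use side by side, differ exponentially in measurement complexity.

## 2. Related Work

The closest works are those of Eriksson et al. (2011) and Krishnamurthy et al. (2012). The former adapts the insertion algorithm of Pearl and Tarsi (1986) to recover a binary hierarchy from $O(n\log n)$ similarities under the tight clustering condition, which is the noiseless form of K1. It treats the binary case as general, since any tree has a binary refinement. The added clusters need not be tight, however, and our lower bound shows that the guarantee does not extend. Krishnamurthy et al. allow $k$-way splits and noise, with a sample size per split that grows like $\eta^2\log n$. Our upper bounds concern exact or repeatable measurements, so they do not subsume that paper's noise guarantee. The $n/m$ branch of our bound is essentially the cost of random sampling (Eriksson et al., 2011; Eriksson, 2012).

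Trees of degree $k$ have been studied in phylogenetics, where an experiment returns the true topology of three species. Building on Kannan et al. (1996), Brodal et al. (2001) show that $\Theta(nk\log_k n)$ experiments are needed. Such an experiment reports when three species separate at a single node. Under K1 the similarities among three such objects can imitate a resolved triple, and this accounts for the exponential gap. Emamjomeh-Zadeh and Kempe (2018) study noisy triplet queries, mainly for binary trees.

K1 is also the strict separation property of Balcan et al. (2008). They show that single linkage, given all similarities, returns a tree containing every such cluster, and we adopt their notion of success. Dreveton et al. (2025) characterize the linkage rules with this property. For a single $k$-way split, Ackerman and Dasgupta (2014) show that an incremental algorithm needs $2^{k-1}$ stored centers to represent every cluster, and that the top levels of a single linkage tree supply them. That result concerns the number of centers rather than measurements, but it is the nearest precedent for an exponential dependence on $k$.

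We borrow three techniques. Lemma 8 combines the observation of Ackerman and Dasgupta with the farthest-point rule of Gonzalez (1985). Growing a structure along a random order while tracking the uninserted objects follows Clarkson and Shor (1989). Lemma 10 is an elementary pair count of a kind used for maximal inequalities on trees (Naor and Tao, 2010). All of our proofs are self-contained.

## 3. Main Results

We first fix the model. Let $V$ be a set of $n\ge8$ objects and let $k\ge2$. Logarithms are to base 2, and $\tilde\Theta$ hides fixed powers of $\log n$.

**Definition 1.** A **hierarchy** $\mathcal C$ is a family of nonempty subsets of $V$, called clusters, such that $V\in\mathcal C$ and any two clusters are nested or disjoint. Minimal clusters are **terminal** and may have any size. Every other cluster is the union of its maximal proper subclusters, its **children**. The hierarchy is **$k$-way** if no cluster has more than $k$ children. It is **$\eta$-balanced** if any two children of the same cluster differ in size by a factor of at most $\eta$.

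A measurement reveals one value of a symmetric similarity function $K$. We set $K(x,x)=+\infty$ and call a set $C$ **tight** if $K(x,y)>K(x,z)$ for all $x,y\in C$ and $z\notin C$. Our standing assumption is:

**K1** Every cluster of $\mathcal C$ is tight.

Several hierarchies can satisfy K1 for the same $K$, since deleting a cluster preserves the condition. An algorithm therefore outputs a rooted binary tree with leaf set $V$. We identify each node with the set of leaves below it, and say that a cluster is **recovered** if it is a node.

**Theorem 1.** *Let $1\le m\le n/2$ and $\rho=1+\min\{\sqrt{2^k/m},\,n/m\}$. Consider recovering all clusters of size at least $m$ in a $k$-way hierarchy satisfying K1.*

**R1** *Any randomized algorithm that succeeds with probability at least $2/3$ on every instance makes $\Omega(n\rho)$ measurements in the worst case.*

**R2** *There is a polynomial-time algorithm that succeeds with probability at least $1-1/n$ and always makes*
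$$O\left(k^{5/2}\,n\log^2 n\,\Big(1+\sqrt{2^k/m}\Big)\right)$$
*measurements.*

**R3** *The same success probability is attained with $O(n\rho\log^{9/2}n)$ measurements, so the measurement complexity is $\tilde\Theta(n\rho)$.*

All implied constants are absolute. The theorem says that a polylogarithmic budget per object resolves clusters down to size about $\min\{2^k,n\}$, and no further. For $k=\lceil\log n\rceil$, reaching the customary resolution $m=\Theta(\log n)$ takes $\tilde\Theta(n^{3/2})$ measurements. For $k\ge2\log n$ and $m=1$, no active algorithm saves more than a constant factor over single linkage.

We prove R1 in Section 3.1, and R2 and R3 in Sections 3.2 and 3.3. Two technical lemmas are in the appendix.

### 3.1. Hiding a Split

**Lemma 1.** *Let $K_0$ be a symmetric function, and consider $N$ instances with similarities $K_i$ and marked clusters $C_i$. Suppose that on each pair of objects $K_i\ne K_0$ for at most two indices $i$, and that no tree has $C_i$ as a node for more than $N/4$ indices. An algorithm that recovers the marked cluster with probability at least $2/3$ on each instance needs at least $N/5$ measurements.*

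**Proof.** Suppose the algorithm makes at most $q$ measurements. Fix its random bits and run it on $K_0$ for at most $q$ measurements. All but $2q$ of the instances give the same answers, and so lead to one common output. The algorithm therefore succeeds on at most $2q+N/4$ instances. Averaging over the bits gives $2N/3\le2q+N/4$. ∎

A linear bound follows at once. Split $V$ into $A$ and $A'$ with $|A|=\lceil n/2\rceil$, and let $K_0$ indicate membership in the same part. For each $x\in A$, form an instance by moving $x$ to $A'$, and mark $A'\cup\{x\}$. A tree contains at most one marked set. Hence $\Omega(n)$ measurements are needed even for one 2-balanced binary split and $m=n/2$.

**Lemma 2.** *Let $h=\lfloor\log n\rfloor$. Let $0\le\mu\le c<b\le h$ be integers with $c\ge1$, $b\ge3$ and*
$$2^{b-c}+2c-\mu-1\le k.\tag{1}$$
*Recovering all clusters of size at least $2^\mu$ with probability $2/3$ requires $n2^{b-\mu}/40$ measurements. For $\mu=0$, this holds even for $2^{c+1}$-balanced hierarchies.*

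**Proof.** Label the objects by strings in $\{0,1\}^h$, using each string once or twice. Let $K_0(x,y)$ be the length of the common prefix of the two labels, or $h+1$ if the labels are equal. A *cube of order $j$* is the set of objects whose labels have a given prefix of length $h-j$. It has between $2^j$ and $2^{j+1}$ members and is tight for $K_0$. Call the cubes of order $b$ *blocks*.

An instance is specified by a block, a cube $X$ of order 0 in its left half, and a cube $U$ of order $\mu$ in its right half. Raise the similarities between $X$ and $U$ to $h$, and mark $X\cup U$. The following sets are tight after the change.

- Cubes of order at least $b$, because we have only raised similarities inside one block.
- Cubes disjoint from $X\cup U$, because their rows are unchanged.
- The set $X\cup U$. A member of $X$ has similarity at least $h$ inside it and at most $h-1$ outside. A member of $U$ has similarity at least $h-\mu$ inside it and at most $h-\mu-1$ outside.

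The hierarchy consists of the cubes of order at least $b$ and one further split. This divides the chosen block into $X\cup U$ and the maximal cubes of order at most $c$ in the remainder. The block contains $2^{b-c}$ cubes of order $c$. The one containing $X$ leaves $c$ pieces, and the one containing $U$ leaves $c-\mu$. The number of children is therefore the left side of (1). When $\mu=0$ their sizes lie between 1 and $2^{c+1}$, and all other splits are 2-balanced.

There are $2^{h-\mu-1}$ choices of $U$ and then $2^{b-1}\ge4$ choices of $X$, so $N\ge n2^{b-\mu}/8$. Each pair of objects is altered in at most one instance. A tree contains at most one marked set for each $U$, hence at most $N/4$ in all. Lemma 1 applies. ∎

**Proof for R1.** Take $\mu=\lceil\log m\rceil$, $b=\min\{h,\lfloor(k+\mu+1)/2\rfloor\}$ and $c=b-1$. Then (1) reads $2b-\mu-1\le k$, which holds, and
$$2^{b-\mu}\ge\min\left\{\frac n{4m},\sqrt{\frac{2^k}{2m}}\right\}.$$
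If $b\ge\mu+3$, Lemma 2 gives the claim. Otherwise $\rho=O(1)$ and the linear bound gives it. ∎

The exponential cost is not caused by allowing splits with fewer than $k$ parts. For odd $k\ge5$, take $\mu=0$ and $b=c+1=(k+1)/2$, and place the blocks at the leaves of a complete $k$-ary tree. Every split then has exactly $k$ parts, and the same count gives $\Omega(n2^{k/2})$.

### 3.2. A Framework Based on Shortlists

Our algorithms maintain a tree on a nonempty sample $S\subseteq V$. The **trace** of a cluster $C$ is $C\cap S$. A binary tree $T$ on $S$ is **faithful** if every nonempty trace is a node.

For $x\notin S$, let $P_S(x)$ be the smallest cluster that contains $x$ and meets $S$. An **anchor** for $x$ is any member of $P_S(x)\cap S$. By K1, if a subset of $S$ contains an anchor for $x$, then its member most similar to $x$ is also an anchor.

A node $u$ of $T$ is a **site** for $x$ if every cluster $C$ that meets $S$ satisfies:

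**S1** If $x\in C$, then $u\subseteq C\cap S$.

**S2** If $u\subsetneq C\cap S$, then $x\in C$.

**Lemma 3.** *Given a faithful tree and an anchor $y$ for $x$, one can find a site for $x$ with $O(\log n)$ measurements.*

**Proof.** Let $\{y\}=u_0\subsetneq\dots\subsetneq u_t=S$ be the path from $y$ to the root, and choose $z_i\in u_i\setminus u_{i-1}$. Call $i$ *high* if $K(y,z_i)>K(y,x)$. Declare $0$ high and $t+1$ not high. Binary search finds a high $i$ for which $i+1$ is not high; this needs no monotonicity. We claim that $u_i$ is a site.

Let $C$ meet $S$. If $x\in C$, then $y\in C$, so $C\cap S=u_j$ for some $j$. By K1 no index above $j$ is high, and so $i\le j$. This proves S1. If $u_i\subsetneq C\cap S$, then $y,z_{i+1}\in C$. Were $x\notin C$, K1 would make $i+1$ high. This proves S2. ∎

Suppose that some objects outside $S$ have each been assigned a site. Fix $y_u\in u$ for every node $u$. Let $G_u$ list the objects with site $u$, in non-increasing order of similarity to $y_u$. To **graft** the objects, attach the entries of each $G_u$ as leaves along the edge above $u$, with the first entry lowest. If $u$ is the root, extend the tree upward.

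**Lemma 4.** *After a set $X$ is grafted onto a faithful tree, $C\cap(S\cup X)$ is a node for every cluster $C$ that meets $S$. In particular, grafting one object gives a faithful tree.*

**Proof.** Let $u=C\cap S$. By S1, every member of $C\cap X$ has its site at or below $u$. By S2, every object with its site strictly below $u$ belongs to $C$. Since $y_u\in C$, K1 shows that the members of $C$ in $G_u$ form a prefix of that list. This proves the first claim. When $X=\{x\}$, a cluster that misses $S$ has new trace $\emptyset$ or $\{x\}$, which proves the second. ∎

The problem is thus to keep the anchors correct as the sample grows. Call $x\notin S$ **open** if $P_S(x)$ is not terminal. In that case let $D(x)$ be the child of $P_S(x)$ that contains $x$. It misses $S$. When a batch $B$ is about to join the sample, we call sets $N(x)\subseteq B$ **shortlists** if
$$D(x)\cap B\subseteq N(x)\quad\text{for every open }x.\tag{2}$$
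Algorithm 1 takes a rule for producing shortlists as a subroutine. Throughout, $\ell=\lceil6\log n\rceil$.

> **Algorithm 1** GROWTREE(SHORTLIST, $m$)
>
> Order $V$ uniformly at random. Let $S$ and $T$ consist of the first object, and make it the anchor $\alpha(x)$ of every other $x$.
>
> **while** $S\ne V$ and $|S|\le\ell n/m$ **do**
>
> 1. Let $s=|S|$, and let $B$ be the next $\min\{s,n-s\}$ objects.
> 2. Find a site in $T$ for every $x\notin S$, and form the lists $G_u$.
> 3. Call SHORTLIST to obtain $N(x)$ for every $x\notin S$.
> 4. For each $z\in B$ in turn, reset $\alpha(z)$ to the object most similar to $z$ among $\alpha(z)$ and the members of $N(z)$ already in $T$. Find a site for $z$ in the current tree and graft it.
> 5. For each $x\notin S\cup B$, reset $\alpha(x)$ to the member of $\{\alpha(x)\}\cup N(x)$ most similar to $x$.
> 6. Set $S\leftarrow S\cup B$.
>
> **end while**
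>
> Find sites for all $x\notin S$, graft them, and **output** the tree.

Let $\mathcal F$ consist of all clusters and all differences of two clusters. Fix any $\eta\ge1$; it matters only in Section 3.4. By Lemma 9, the following hold with probability at least $1-1/n$, simultaneously for all powers of two $s<n$. Here $S$ is the first $s$ objects and $B$ is the next batch.

**E1** If $F\in\mathcal F$ misses $S$, then $|F|\le\ell n/s$ and $|F\cap B|\le\ell$.

**E2** If a cluster $P$ has $|P|\le k\eta\ell n/s$, then $|P\cap B|\le6k\eta\ell$.

We assume E1 and E2 in all correctness arguments. The measurement bounds will hold regardless.

**Lemma 5.** *Suppose that SHORTLIST satisfies (2) whenever it is given a faithful tree and correct sites. Then GROWTREE recovers every cluster of size at least $m$. It runs at most $\lceil\log n\rceil$ rounds, and each makes $O(n\log n+\sum_x|N(x)|)$ measurements outside SHORTLIST.*

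**Proof.** We show by induction that the tree is faithful and the anchors are correct. Let $S\subseteq S'\subseteq S\cup B$ and $x\notin S'$. If $P_{S'}(x)=P_S(x)$, the old anchor is still an anchor. Otherwise $x$ is open and $P_{S'}(x)\subseteq D(x)$, so by (2) all its anchors with respect to $S'$ lie in $N(x)\cap S'$. In either case steps 4 and 5 choose from a set that contains an anchor, and so they choose an anchor. Lemmas 3 and 4 keep the tree faithful.

At the end, either $S=V$ or $\ell n/|S|<m$. By E1, every cluster of size at least $m$ meets $S$, and Lemma 4 shows that it is recovered. The cost follows from Lemma 3. ∎

The next two lemmas describe where SHORTLIST must look. They refer to the tree and the sites in step 2. Let $P$ be a non-terminal cluster that meets $S$. Its **tile** is the set of nodes $u\subseteq P\cap S$ that are not proper subsets of the trace of a child of $P$.

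**Lemma 6.** *If exactly $p$ children of $P$ meet $S$, the tile of $P$ is a subtree rooted at $P\cap S$, with depth at most $p-1$ and diameter at most $p$. It contains the site of every $x$ with $P_S(x)=P$.*

**Proof.** By faithfulness, the tile is a binary tree whose leaves are the $p$ nonempty traces of children. It has $p-1$ internal nodes, which gives both bounds. If $P_S(x)=P$, then $x$ lies in $P$ but in no child that meets $S$. Now apply S1 and S2. ∎

For a node $u$, let $P_u^+$ be the smallest cluster whose trace strictly contains $u$, and let $P_u^-$ be the smallest whose trace equals $u$, when these exist. Put $L=\lceil2k\ell n/s\rceil$. Let $H_u$ be the last $L$ entries of $G_u$, and let $B_u$ be the last $2k\ell$ entries of $G_u\cap B$. Shorter lists are kept whole.

**Lemma 7.** *Every open $x\in G_u$ is of one of three types:*

1. *$P_S(x)=P_u^+$;*
2. *$P_S(x)=P_u^-$;*
3. *$P_S(x)$ strictly contains $P_u^-$ and has trace $u$.*

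*Moreover $x\in H_u$, and $x\in B_u$ if $x\in B$.*

**Proof.** By S1, the trace of $P_S(x)$ contains $u$. If it equals $u$, then $x$ has type 2 or 3. Otherwise $P_S(x)\supseteq P_u^+$. By S2 we have $x\in P_u^+$, so $x$ has type 1.

Objects of types 1 and 2 lie in children of $P_u^+$ or $P_u^-$ that miss $S$, and there are at most $2(k-1)$ of these. Objects of type 3 lie in $C\setminus P_u^-$, where $C$ is the largest cluster with trace $u$. This set also misses $S$. By E1, $G_u$ has at most $L$ open entries, and at most $2k\ell$ of them are in $B$.

It remains to see that the open entries come last. If $x'\in G_u$ is not open, then $P_S(x')$ is a terminal cluster that contains $y_u$. It contains no open object. By K1, $x'$ precedes every open entry. ∎

All members of $D(x)$ are open and have the same cluster $P_S(\cdot)$ as $x$. Lemmas 6 and 7 therefore give
$$D(x)\cap B\ \subseteq\bigcup_{v\in\text{tile of }P_S(x)}B_v.\tag{3}$$

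### 3.3. Arbitrary Hierarchies

By (3), it would suffice for each object to scan the sets $B_v$ within distance $k$ of its site. This costs about $2^{k/2}$ per object, which is right for $m=1$. To gain the factor $\sqrt m$, we use a trade-off. If $p$ children of a cluster meet $S$ and $q$ do not, then $p+q\le k$. For small $q$, a few objects can represent all the missed children. For large $q$, the tile has small diameter.

We find the representatives by **bisection**. Start with a nonempty set $X$ as the only cell at depth 0. In each cell, pick any member $w$ as its **leader**, and let $w'$ be a member least similar to $w$. Divide the cell into $\{x:K(x,w)\ge K(x,w')\}$ and the rest. A singleton cell passes unchanged to the next depth. Each depth costs $O(|X|)$ measurements.

**Lemma 8.** *If $X$ is covered by at most $d+1$ disjoint clusters, then every cell at depth $d$ lies inside one of them.*

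**Proof.** Suppose a cell meets at least two of the clusters. By K1, $w$ and $w'$ lie in different ones, say $C$ and $C'$. Again by K1, the cell's members in $C$ go with $w$, and those in $C'$ go with $w'$. Each new cell therefore meets fewer of the clusters than the old one did. ∎

> **Algorithm 2** SHORTLIST for arbitrary hierarchies
>
> **for** each node $u$ with $H_u=(x_1,\dots,x_g)$ nonempty **do**
>
> 1. Set $i_0=0$. For $t=0,\dots,k-2$, set $i_{t+1}=g$ if $i_t=g$, and otherwise set
> $$i_{t+1}=\max\{i:\ K(x_{i_t+1},x_i)>K(x_{i_t+1},y_u)\}.$$
> 2. Run bisection to depth $k-1$ on each of the $k$ prefixes of $H_u$ with lengths $i_1,\dots,i_{k-1},g$.
> 3. For each cell, with leader $w$ and depth $d$, measure $K(w,z)$ for all $z\in B_v$ and all nodes $v$ within distance $k-d$ of $u$. The cell keeps the $\ell$ objects $z$ most similar to $w$, or all of them if there are fewer.
> 4. For $x\in H_u$, let $N(x)$ consist of $B_u$ and the objects kept by the cells that contain $x$.
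>
> **end for**
>
> All other shortlists are empty.

**Proof for R2.** We first verify (2). Let $x$ be open with site $u$, so that $x\in H_u$. Let $P=P_S(x)$ have $p$ children that meet $S$ and $q$ that do not. Then $1\le q\le k-1$ and $p\le k-q$.

If $x$ has type 3, the child of $P$ containing $P_u^-$ has trace $u=P\cap S$. The tile of $P$ is then $\{u\}$, and (3) gives $D(x)\cap B\subseteq B_u\subseteq N(x)$.

For the other types, we claim that one of the $k$ prefixes contains $x$ and is covered by at most $q+1$ children of $P$.

*Type 1.* By S2, $H_u\subseteq P$. By S1, a child of $P$ that meets both $S$ and $H_u$ contains $u$, so there is at most one such child. The whole list $H_u$ is the required prefix.

*Type 2.* Since $y_u\in P$, the set $H_u\cap P$ is a prefix of $H_u$. Let $i^*$ be its length. No child of $P$ contains $u$, by the minimality of $P_u^-$. By S1, this prefix is covered by the $q$ children that miss $S$. We must show that step 1 finds it.

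Suppose $i_t<i^*$, and let $w=x_{i_t+1}$. Both $w$ and $y_u$ are in $P$, so K1 for $P$ gives $i_{t+1}\le i^*$. Since $y_u\notin D(w)$, K1 for $D(w)$ places all of $D(w)\cap H_u$ among the first $i_{t+1}$ entries. Each step thus exhausts a new child without passing $i^*$. Hence $i_t=i^*$ for some $t\le q\le k-1$, which proves the claim.

Bisect the prefix given by the claim, and consider the cell at depth $q$ that contains $x$. By Lemma 8, its leader $w$ is in $D(x)$. This leader scans to distance $k-q\ge p$ from $u$, which covers the tile of $P$ by Lemma 6. By (3), it sees all of $D(x)\cap B$. These objects number at most $\ell$ by E1, and by K1 they are more similar to $w$ than any other object it sees. The cell keeps them all, and (2) follows.

We now count measurements. Steps 1 and 2 cost $O(k^2n)$ per round. An object lies in at most $k^2$ cells, so $|N(x)|\le2k\ell+k^2\ell$. By Lemma 5, everything except step 3 costs $O(k^2n\log^2n)$ in total.

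For step 3, fix a depth $d$. Each node $u$ has at most $k\min\{2^d,L\}$ cells at that depth. The tree has fewer than $2s$ nodes, so by Lemma 10 there are at most $28s\,2^{(k-d)/2}$ ordered pairs $(u,v)$ within distance $k-d$. As $|B_v|\le2k\ell$, one round costs at most
$$56k^2\ell s\,2^{k/2}\sum_{d\ge0}\min\{2^d,L\}\,2^{-d/2}.$$
The terms decay geometrically on both sides of $d=\log L$, so the sum is $O(\sqrt L)$. Substituting $L=O(k\ell n/s)$ bounds the round by
$$O\big(k^{5/2}\ell^{3/2}\,2^{k/2}\sqrt{ns}\big).$$
Summing over the powers of two $s\le\ell n/m$ gives $O(k^{5/2}\ell^2n\sqrt{2^k/m})$. We may assume $k\le n$, so every step takes polynomial time. ∎

**Proof for R3.** If $\sqrt{2^k/m}\le n/m$, then $k\le2\log n$ and R2 gives the bound. Otherwise use the trivial shortlists $N(x)=B$. By Lemma 5, they cost $O(n\log^2n+n^2\log n/m)$ in total. ∎

### 3.4. Balanced Hierarchies

The hard instances behind R1 are very unbalanced. The next result shows how the cost of full recovery grows as imbalance is allowed.

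**Theorem 2.** *Let $\eta\ge4$, and consider $\eta$-balanced $k$-way hierarchies satisfying K1. Given $k$ and $\eta$, all clusters can be recovered with probability at least $1-1/n$ from $O(k\eta\,n\log^2n)$ measurements. The measurement complexity of this problem is*
$$\tilde\Theta\big(n\min\{k\eta,\ 2^{k/2},\ n\}\big).$$

The dependence on $\eta$ is therefore linear until it saturates. Without a bound on $k$, no algorithm can remove the balance parameter from a guarantee under K1.

**Proof.** Run GROWTREE with $m=1$ and the following rule, which makes no measurements. Let $Z_v$ be the set of members of $B$ whose sites are strictly below $v$. For $x$ with site $u$, take the highest node $v\supseteq u$ with $|Z_v|\le6k\eta\ell$, and set $N(x)=Z_v\cup B_v$. If there is no such node, set $N(x)=\emptyset$.

Let $x$ be open and let $P=P_S(x)$. Balance and E1 give $|P|\le k\eta|D(x)|\le k\eta\ell n/s$. By S2 we have $Z_{P\cap S}\subseteq P\cap B$, which has at most $6k\eta\ell$ members by E2. Since $u\subseteq P\cap S$, the chosen node $v$ exists and contains $P\cap S$. By (3), $D(x)\cap B\subseteq Z_v\cup B_v$. Thus (2) holds with $|N(x)|=O(k\eta\ell)$, and Lemma 5 gives the first claim. Theorem 1 supplies the other two terms of the upper bound.

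For the lower bound, let $k\ge3$ and put
$$\mu=0,\qquad c=\min\big\{\lfloor\log\eta\rfloor-1,\ \lfloor(k-1)/2\rfloor,\ h-1\big\}\ge1.$$
Let $b\le h$ be the largest integer with $2^{b-c}\le k-2c+1$. Then $b>c$, condition (1) holds, and $2^{c+1}\le\eta$. Since $k\ge2c$, we have $k-2c+1\ge k/(2c)$, and so
$$2^b\ge\min\left\{\frac n2,\frac{2^ck}{4c}\right\}=\Omega\left(\frac{\min\{k\eta,2^{k/2},n\}}{\log n}\right).$$
If $b\ge3$, apply Lemma 2. If $b<3$ or $k=2$, the linear bound suffices. ∎

### 3.5. Hierarchical Block Matrices

K1 compares only similarities that share an object. The ideal block matrices of Balakrishnan et al. (2011) and Krishnamurthy et al. (2012) impose a common threshold on each split. Their $k$-way form, with strict separation, is as follows.

**Definition 2.** $K$ is a **hierarchical block matrix** for $\mathcal C$ if every non-terminal cluster $P$ has a threshold $\tau_P$ such that, for $x,y\in P$, we have $K(x,y)>\tau_P$ exactly when $x$ and $y$ lie in the same child of $P$.

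This implies K1. The similarities between children may still vary freely below $\tau_P$, so ties need not reveal the multiway splits.

**Theorem 3.** *If $K$ is a hierarchical block matrix for a $k$-way hierarchy, all clusters can be recovered with probability at least $1-1/n$ from $O(k^3n\log^2n)$ measurements.*

At $k=\lceil2\log n\rceil$, block matrices thus need $\tilde O(n)$ measurements, while K1 needs $\Omega(n^2)$.

**Proof.** Run GROWTREE with $m=1$ and the following rule. For each internal node $v$ of $T$, with children $v'$ and $v''$, measure $\theta(v)=K(y_{v'},y_{v''})$. From each node $r$, start a search with frontier $\{r\}$. Up to $k-1$ times, replace the internal frontier node of smallest $\theta$ by its two children. Let $R(r)$ be the set of at most $2k-1$ nodes reached.

Suppose $r=P\cap S$ for a non-terminal cluster $P$. Internal nodes of the tile of $P$ have $\theta\le\tau_P$. Each leaf of the tile is a leaf of $T$ or has $\theta>\tau_P$. The search therefore expands the at most $k-1$ internal nodes of the tile first, and $R(r)$ contains the tile.

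Let $N(x)$ be the union of the sets $B_v$ for $v\in R(r)$, where $r$ ranges over the site of $x$ and its $k-1$ nearest ancestors. If $x$ is open, Lemma 6 shows that one such $r$ is the trace of $P_S(x)$, and (3) gives (2). Since $|N(x)|\le4k^3\ell$, Lemma 5 completes the proof. ∎

### 3.6. Comparisons and Noise

The algorithms need only an upper bound on the branching factor. Those of Theorems 1 and 2 use similarities only to compare $K(x,y)$ with $K(x,z)$. Sorting the lists takes $O(n\log n)$ comparisons per round, and selection takes linearly many. Conversely, a comparison can be simulated by two measurements. Both theorems therefore hold for such ordinal queries as well.

Suppose next that K1 holds with a known gap $\gamma$, and that measurements can be repeated with independent, centered, $\sigma$-subgaussian errors. Average $O(1+\sigma^2\gamma^{-2}\log n)$ readings of each requested pair and store the result. With probability at least $1-1/n$, all $\binom n2$ potential averages have error below $\gamma/2$, so they satisfy K1. The upper bounds of Theorems 1 and 2 then hold with this extra factor. The hard instances have gap 1, and an algorithm can add i.i.d. noise itself. The lower bounds therefore persist under such noise, whether or not measurements can be repeated.

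## 4. Discussion

Under K1, either bounded branching or bounded imbalance keeps the cost of active clustering at $\tilde O(nk)$. Without both, an object can belong to a small cluster while nearly all of its similarities place it elsewhere. Detecting such objects costs $\sqrt{2^k/m}$ measurements per object, up to the cost of random sampling.

Three questions remain. We have not proved a matching upper bound when each pair can be observed only once, with noise. We have treated resolution and balance separately, and their joint trade-off is undetermined. Finally, our bounds differ by logarithmic factors, and it would be interesting to know whether $O(n2^{k/2}+nk\log n)$ measurements suffice for full recovery.

## Appendix: Technical Lemmas

**Lemma 9.** *With probability at least $1-1/n$, E1 and E2 hold for all powers of two $s<n$.*

**Proof.** Fix $s$ and $F\in\mathcal F$. If $|F|>\ell n/s$, then $F$ misses $S$ with probability at most $(1-|F|/n)^s\le e^{-\ell}$. Next, condition on the set $S\cup B$. Then $B$ is a uniformly random subset containing at most half of it. If $|F\cap(S\cup B)|>\ell$, the probability that all these objects fall in $B$ is at most $2^{-\ell}$.

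For a cluster $P$ with $|P|\le k\eta\ell n/s$, put $t=\lfloor6k\eta\ell\rfloor+1$. Then
$$\mathbb P(|P\cap B|\ge t)\le\binom{|P|}t\Big(\frac sn\Big)^t\le\Big(\frac{ek\eta\ell}t\Big)^t\le2^{-\ell}.$$
There are fewer than $2n$ clusters, and $|\mathcal F|\le4n^2$. The total failure probability is at most $\lceil\log n\rceil(8n^2+2n)n^{-6}\le1/n$. ∎

**Lemma 10.** *A rooted binary tree with $M$ nodes has at most $14M\,2^{r/2}$ ordered pairs of nodes within distance $r$.*

**Proof.** Count the pairs whose members lie $i$ and $j$ steps below their lowest common ancestor. The deeper member determines that ancestor, which leaves at most $2^{\min\{i,j\}}$ choices for the other member. The number of pairs at distance exactly $t$ is therefore at most $2M\sum_{i\le t/2}2^i\le4M2^{t/2}$. Sum over $t\le r$ and use $4/(1-2^{-1/2})<14$. ∎
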